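# Necessary and Sufficient Smoothness for Efficient Estimation of Analytic Integral Functionals of Densities, Regressions, and Their Derivatives

Claude

*Autonomous unpublished manuscript*

To learn how far bias correction can extend semiparametric inference, this article determines when a class of nonlinear functionals can be estimated efficiently by any method. The estimands are integrals, under fixed trimming, of a smooth function of a $d$-dimensional design density, several regression functions, and their derivatives. Weighted average derivatives are a special case. Each unknown function has its own Hölder index $s_a$, exceeding the order of its derivatives in the integrand. Denominators are bounded away from zero, and conditional second moments are bounded. The influence function assigns a differential order $r_{ab}$ to each interacting pair of unknown functions. If the integrand is analytic in the unknowns and the model has an interior point, a uniformly efficient estimator exists if and only if $s_a-r_{ab}$ and $s_b-r_{ab}$ are positive and sum to more than $d/2$ for every such pair. Terms of third and higher order therefore impose no further restriction. One estimator, free of the smoothness indices, is efficient throughout this region. The exact minimax rate is also obtained on and near the part of the boundary where only the sum conditions of positive order bind.

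KEY WORDS: Average derivatives; Minimax lower bound; Nonlinearity bias; Semiparametric efficiency.

## 1. INTRODUCTION

Many parameters in statistics and econometrics are estimated by inserting nonparametric estimates into a formula. Classical theory shows that the resulting estimator is asymptotically linear when, among other conditions, the first-step error is $o_p(n^{-1/4})$ (Newey 1994). For weighted average derivatives, Cattaneo, Crump, and Jansson (2013a; CCJ hereafter) showed what goes wrong with a noisier first step. The quadratic term in the expansion of the estimator produces a "nonlinearity bias," which they removed by a generalized jackknife. They noted that a cubic expansion would relax their conditions further, and argued that two-step estimators behave similarly in general.

This leaves open where the process stops. A necessary condition on the bandwidth of one estimator says nothing about other estimators, and each further term of the expansion could bring an obstruction of its own. In the discussion of CCJ, Chen (2013) pointed to a tradeoff between the nonlinearity of a functional and the size of the function class, beyond which $\sqrt n$-estimation must fail. She also observed that the same estimand can look linear in one representation and nonlinear in another. The rejoinder (Cattaneo, Crump, and Jansson 2013b) concluded that the form of the estimating equation does not by itself reveal the bias. One would like a measure of nonlinearity that belongs to the estimand and that decides whether efficient estimation is possible.

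This article provides such a measure for trimmed integrals of a density, regression functions, and their derivatives. The influence function contains one coefficient for each unknown function. Recording which derivatives of the unknown functions appear in these coefficients gives an integer $r_{ab}$ for each interacting pair. We obtain three results, all over Hölder classes with denominators bounded away from zero and bounded conditional second moments.

First, for analytic integrands and models with an interior point, a uniformly efficient estimator exists if and only if every interacting pair satisfies
$$\min(s_a,s_b)>r_{ab}\qquad\text{and}\qquad s_a+s_b>2r_{ab}+d/2 .$$
The estimator we construct removes nonlinearity bias to a high order, but whether this can be done is decided at order two.

Second, no knowledge of the smoothness indices is needed. A single estimator is efficient on every Hölder class satisfying these inequalities.

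Third, when the first inequality holds and the second fails, we give a minimax lower bound. It is attained up to a constant if every interacting pair has $s_a+s_b>d/2$ and an explicit side condition holds. The side condition is automatic near the boundary.

Section 2 introduces the model and the orders $r_{ab}$. Section 3 states the results, Section 4 applies them to eight estimands, and Section 5 concludes. Appendix A contains the proofs, and Appendix B collects facts about projections and the pilot estimator.

### 1.1 Related Literature

A finite variance bound does not ensure $\sqrt n$-estimability (Ritov and Bickel 1990). The closest sharp results concern two classes of problems.

The first class has a single unknown density. Bickel and Ritov (1988) found the threshold $2k+1/4$ for integrated squared $k$th derivatives. Birgé and Massart (1995) and Laurent (1997) treated general integral functionals of a univariate density and its derivatives. The former also gave multivariate extensions, and lower bounds under a nondegeneracy condition.

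The second class consists of doubly robust functionals without derivatives, whose threshold is $s_a+s_b=d/2$ (Robins et al. 2008, 2009, 2017). For that class, Liu et al. (2017) need neither trimming nor smoothness of the design density, whereas we use trimming and some positive smoothness. Zhang, Liu, and Zhang (2026) extend higher-order estimators to implicitly defined treatment parameters.

In the literature following CCJ, Cattaneo and Jansson (2018), Cattaneo, Jansson, and Ma (2019), and Choi and Yang (2019) correct the leading bias of general two-step estimators under sufficient conditions. We are not aware of a published necessary and sufficient condition that allows derivatives, an unknown design, and several functions of unequal smoothness together.

Several of our tools are borrowed. Unbiased estimation of a Taylor expansion around a pilot is used by Nemirovski (2000) and Koltchinskii and Li (2023); see also Chang and Kuchibhotla (2026). Truncating a multilinear term at several resolutions goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). The latter also expand a weighted projection in a series, as we do. The mixture lower bound follows Birgé and Massart (1995) and Robins et al. (2009). The symmetry behind Lemma 1 is the Helmholtz condition of the calculus of variations (Olver 1993). The new steps are to use that symmetry to control terms of every order through pairs, and to stagger the first-step resolutions so that noninteracting pairs impose no restriction.

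## 2. PRELIMINARIES

### 2.1 Model and Estimand

We observe $n$ iid copies of $z=(y',x')'$, where $x\in\mathbb R^d$ and $y=(y_1,\dots,y_p)'$ lies in a known set $\mathcal Y\subseteq\mathbb R^p$, $p\ge0$. Put $y_0=1$. Let $\mathcal X$ be a bounded open cube on which $x$ has density $f$. For each $a\ge1$ fix an index $\pi(a)\in\{0,\dots,a-1\}$, and define on $\mathcal X$
$$\mu_a=f\,\mathbb E[y_a|x],\qquad \nu_0=1,\qquad \nu_a=\mu_{\pi(a)}\ \ (a\ge1),\qquad \gamma_a=\mu_a/\nu_a .$$

Thus $\gamma_0=f$. If $\pi(a)=0$, then $\gamma_a$ is the regression of $y_a$ on $x$. Other choices give regressions within subpopulations, as in Example 3. Call $\pi(a),\pi(\pi(a)),\dots,0$ the ancestors of $a$. Then $\nu_a$ is the product of $\gamma_b$ over the ancestors $b$ of $a$, and this formula defines $\nu_a(\gamma)$ for any $\gamma=(\gamma_0,\dots,\gamma_p)$.

Given integers $k_a\ge0$, let $\gamma^{[k]}=(\partial^\lambda\gamma_a:|\lambda|\le k_a,\ 0\le a\le p)$, where $\lambda$ is a multi-index. The estimand is
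$$\theta=T(\gamma)=\int\varphi\big(x,\gamma^{[k]}(x)\big)\,dx \tag{1}$$
for a known real function $\varphi$ on $\mathbb R^d\times\mathcal U$.

*Assumption 1.* (a) $\mathcal U$ is a product of open intervals on which $\gamma_0$ and every $\nu_a(\gamma)$ are positive. (b) $\varphi$ is infinitely differentiable and vanishes for $x$ outside a compact set $\mathcal W\subset\mathcal X$. (c) For all $x$ and $\lambda$, $\partial_x^\lambda\varphi(x,\cdot)$ is real analytic on $\mathcal U$.

In the examples, $w\not\equiv0$ is a known smooth weight supported in $\mathcal W$, and $\partial_j=\partial/\partial x_j$.

*Example 1. Average Derivatives.* With $\gamma=(f,g)$ and $g=\mathbb E[y_1|x]$, Equation (1) includes $\mathbb E[w\,\partial_1g]$ (Newey and Stoker 1993). It also includes $\mathbb E[wf\,\partial_1g]$, a trimmed version of the density-weighted average derivative of Powell, Stock, and Stoker (1989).

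*Example 2. Nonlinear Functions of Marginal Effects.* The average Slutsky term $\mathbb E[w(\partial_1g+g\,\partial_2g)]$ and the average squared derivative $\mathbb E[w(\partial_1g)^2]$ (Samarov 1993) have the form (1). So does the average local instrumental variables ratio $\mathbb E[w\,\partial_1g/\partial_1q]$, where $q=\mathbb E[y_2|x]$ and $\partial_1q>0$ (cf. Heckman and Vytlacil 2005).

*Example 3. Missing Outcomes.* Let $y_1$ be a response indicator, let $y_2$ be $y_1$ times an outcome, and put $\pi(2)=1$. Then $\gamma=(f,q,g)$, where $q$ is the response probability and $g$ is the regression among respondents. Under missingness at random, $\mathbb E[wg]$ and $\mathbb E[w\,\partial_1g]$ are a weighted mean and a weighted average derivative for the full population.

Write $|v|_k$ for the largest supremum norm of the derivatives of $v$ of order at most $k$. For $s>0$ and $k=\lceil s\rceil-1$, let $\|v\|_s$ be $|v|_k$ plus the largest Hölder constant, with exponent $s-k$, of the derivatives of order $k$. Fix indices $s_a>k_a$, a constant $R$, and a compact product of intervals $\mathcal K\subset\mathcal U$. The model $\mathcal P=\mathcal P(s,R,\mathcal K)$ consists of all distributions of $z$ such that, on $\mathcal X$,
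$$\|\gamma_a\|_{s_a}\le R\ \text{ for all }a,\qquad \gamma^{[k]}(x)\in\mathcal K,\qquad \mathbb E[\|y\|^2|x]\le R .$$

The next assumption says that the model has an interior point.

*Assumption 2.* There are affinely independent $y^0,\dots,y^p\in\mathcal Y$ with $\|y^j\|^2\le R$, and an infinitely differentiable $\gamma^*$ on the closure of $\mathcal X$, such that: (a) $\|\gamma_a^*\|_{s_a}<R$ for all $a$, and $\int_{\mathcal X}\gamma_0^*<1$; (b) on that closure, $\gamma^{*[k]}$ is interior to $\mathcal K$, and $(\mu_1^*,\dots,\mu_p^*)'/\mu_0^*$ is interior to the simplex spanned by the $y^j$, where $\mu_a^*=\gamma_a^*\nu_a(\gamma^*)$.

Assumptions 1(c) and 2 are used only for the impossibility results.

### 2.2 Influence Function and Known Results

Let $\varphi_{a\lambda}$ be the derivative of $\varphi$ with respect to its argument $\partial^\lambda\gamma_a$. For smooth $\gamma$, define the Euler–Lagrange expressions and their normalizations by
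$$E_a(\gamma)=\sum_{|\lambda|\le k_a}(-1)^{|\lambda|}\partial^\lambda\big[\varphi_{a\lambda}(x,\gamma^{[k]}(x))\big],\qquad \alpha_a(\gamma)=\frac{E_a(\gamma)}{\nu_a(\gamma)} . \tag{2}$$
Both vanish outside $\mathcal W$. With the convention $y_{\pi(0)}=0$, the pathwise derivative of $\theta$ is
$$\psi(z)=\sum_{a=0}^p\alpha_a(\gamma)(x)\,\{y_a-\gamma_a(x)y_{\pi(a)}\}-\mathbb E[\alpha_0(\gamma)(x)], \tag{3}$$
and $\Sigma=\mathbb E[\psi(z)^2]$ is the nonparametric variance bound (Newey 1994).

By the chain rule, $\alpha_a$ is a function of $x$ and of finitely many variables $\partial^\lambda\gamma_b$. It is a polynomial in the variables that are not part of $\gamma^{[k]}$.

*Definition.* For $b\le a$, let $r_{ab}=r_{ba}$ be the largest $|\lambda|$ such that $\partial\alpha_a/\partial(\partial^\lambda\gamma_b)$ is not identically zero, with $r_{ab}=-\infty$ if there is none. The pair $(a,b)$, possibly with $a=b$, is *interacting* if $r_{ab}\ge0$. Put $r_{ab}^+=\max(r_{ab},0)$ and $\bar k_a=\max(k_a,\max_br_{ab})$.

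Integrating (1) by parts leaves (2) unchanged. The three representations of the weighted average derivative in Chen (2013) therefore have the same orders. For that estimand, $\alpha_0=w\,\partial_1g$ and $\alpha_1=-\partial_1(wf)/f$, so the only interacting pair is $(f,g)$, of order one.

Let $\mathbb P_n$ denote the sample average. An estimator $\tilde\theta_n$ is *$\sqrt n$-consistent on $\mathcal P$* if $\tilde\theta_n-\theta=O_p(n^{-1/2})$ uniformly over $\mathcal P$. It is *efficient on $\mathcal P$* if, in addition,
$$\tilde\theta_n-\theta=\mathbb P_n\psi+o_p(n^{-1/2}) \tag{4}$$
uniformly over the members of $\mathcal P$ with infinitely differentiable $\gamma$. The last restriction only ensures that $\psi$ is defined. Our estimator satisfies (4) over all of $\mathcal P$.

For the weighted average derivative with a once differentiable $g$, the conventional bandwidth conditions require $f$ to have more than $d+3$ derivatives. Those for the generalized jackknife of CCJ require more than $3d/4+3/2$.

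## 3. THEORETICAL RESULTS

### 3.1 A Necessary and Sufficient Condition

*Theorem 1.* Suppose Assumptions 1 and 2 hold.

(a) An estimator that is efficient on $\mathcal P$ exists if and only if every interacting pair satisfies
$$\min(s_a,s_b)>r_{ab} \tag{5}$$
and
$$s_a+s_b>2r_{ab}+d/2 . \tag{6}$$

(b) If some interacting pair satisfies (5) or (6) with "$<$" in place of "$>$", no estimator is $\sqrt n$-consistent on $\mathcal P$.

Sufficiency is not evident, because the number of derivatives in the $m$th term of a Taylor expansion of $T$ can grow with $m$. The next lemma controls these terms. Let $T_{a_1\cdots a_m}(\gamma)[v_1,\dots,v_m]$ be the mixed derivative of $T$ at $t_1=\dots=t_m=0$ when $t_lv_l$ is added to $\gamma_{a_l}$ for each $l$.

*Lemma 1.* Suppose Assumption 1(a)–(b) holds.

(a) For all $a$ and $b$, the functions $E_a$ and $\alpha_a$ involve no derivative of $\gamma_b$ of order above $r_{ab}^+$. They involve one of order $r_{ab}$ if $r_{ab}\ge1$.

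(b) Near $\mathcal W$, let each $\gamma_a$ have $\bar k_a$ continuous derivatives, let $\gamma^{[k]}$ lie in $\mathcal U$, and let each $v_l$ have $\bar k_{a_l}$ continuous derivatives. For every $i\le m$ there is a function $F_i$, not depending on $v_i$, such that
$$T_{a_1\cdots a_m}(\gamma)[v_1,\dots,v_m]=\int v_iF_i,\qquad |F_i|\le C\,\mathbf 1_{\mathcal W}\prod_{l\ne i}\ \sum_{|\lambda|\le r^+_{a_ia_l}}|\partial^\lambda v_l| . \tag{7}$$
For $m=1$, $F_1=E_{a_1}(\gamma)$. The constant is uniform when the $|\gamma_a|_{\bar k_a}$ are bounded and $\gamma^{[k]}$ stays in a compact subset of $\mathcal U$.

Any one argument can thus be freed of derivatives, at a cost determined by pairs. Suppose that two arguments, forming a pair of order $r$, both oscillate at frequencies above $n^{1/(d+2r)}$. Freeing the faster of the two shows that the term is negligible under (5) and (6), whatever the other arguments are. If there is no such pair, freeing the fastest noisy argument shows that the term can be estimated accurately. Bias and variance are bounded with different representations of the same term.

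### 3.2 An Efficient Estimator

Suppose (5) holds for all interacting pairs, so that $s_a>\bar k_a$. Choose a real $\varepsilon$ and integers $L$ and $M$ with
$$0<\varepsilon\le\frac1{2p+4},\qquad L>\max\Big(\frac d\varepsilon,s_0,\dots,s_p\Big),\qquad M\ge\frac L\eta,\qquad \eta=\frac{\min_a(s_a-\bar k_a)}{4d+4L}. \tag{8}$$
Choose also a cutoff $N\ge n^{1-\varepsilon}$, and define the resolution levels
$$J_a=\Big\lfloor\frac{1-(a+1)\varepsilon}{d}\log_2n\Big\rfloor\quad(0\le a\le p+1),\qquad J_*=\Big\lfloor\frac{\log_2n}{4d+4L}\Big\rfloor .$$

Let $K_j$ be the orthogonal projection at resolution $2^{-j}$ of a compactly supported wavelet system of regularity $L$ (Appendix B). Put $Q_0=K_0$ and $Q_j=K_j-K_{j-1}$. Fix a compact cube $\mathcal X_1\subset\mathcal X$ and a smooth function $\chi$ that equals one near $\mathcal W$ and is supported in the interior of $\mathcal X_1$.

Split the sample into $1+M^2$ folds of equal size, discarding any remainder. For a fold $I$, let $\mathbb P_I$ be its average and let $\mu_a^I$ be the measure $v\mapsto\mathbb P_I[y_av(x)]$. Put $\nu_a^I=\mu^I_{\pi(a)}$ for $a\ge1$, and let $\nu_0^I$ be Lebesgue measure.

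*Step 1. Pilot.* Let $I$ be the first fold. On each dyadic cube of side $2^{-J_*}$ inside $\mathcal X$, let $\tilde\gamma_a$ be the polynomial of degree below $L$ for which $\mu_a^I-\tilde\gamma_a\nu_a^I$ annihilates all such polynomials on that cube. Put $\tilde\gamma_a=0$ elsewhere. On $\mathcal X_1$, set $\hat\gamma_a=K_{J_*}\tilde\gamma_a$ and $\hat\nu_a=\nu_a(\hat\gamma)$.

*Step 2. Undersmoothed corrections.* Using fresh folds $I_1,\dots,I_M$, start from $U_a^{(0)}=0$ and iterate
$$U_a^{(t)}=U_a^{(t-1)}+K_{J_a}\Big[\hat\nu_a^{-1}\big\{\chi\mu_a^{I_t}-(\chi\hat\gamma_a+U_a^{(t-1)})\,\nu_a^{I_t}\big\}\Big]. \tag{9}$$
Put $U_a=U_a^{(M)}$. Carrying this out on $M$ disjoint groups of folds gives copies $U_{a,1},\dots,U_{a,M}$.

*Step 3. Pairwise truncation.* A *block* is a list $(a_l,j_l)_{l\le m}$ with $0\le j_l\le J_{a_l}$. It is *retained* if, for every $i\le m$, the numbers
$$2^{j_l(d+2r^+_{a_ia_l})},\qquad l\ne i,\quad j_l\le j_i,$$
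are all at most $N$ and no more than one of them exceeds $n$. Form
$$T(\hat\gamma)+\sum_{m=1}^M\frac{S_m}{m!},\qquad S_m=\sum_{\text{retained blocks}}T_{a_1\cdots a_m}(\hat\gamma)\big[Q_{j_1}U_{a_1,1},\dots,Q_{j_m}U_{a_m,m}\big]. \tag{10}$$
The estimator $\hat\theta_n$ is the average of (10) over the cyclic relabelings of the folds. It is set to zero if any step is undefined.

For interacting pairs, write
$$\tau_{ab}=\frac{s_a+s_b-r_{ab}}{d+2r_{ab}},$$
so that (6) reads $\tau_{ab}>1/2$.

*Theorem 2.* Suppose Assumption 1(a)–(b) holds and every interacting pair satisfies (5) and (6). Let (8) hold, with $\varepsilon$ so small that $\{1-(p+1)\varepsilon\}\tau_{ab}>1/2$ for all such pairs, and let $N=n^{1-\varepsilon}$. Then $\psi$ is defined throughout $\mathcal P$, $\sup_{\mathcal P}\Sigma<\infty$, and $\hat\theta_n$ satisfies (4) uniformly over $\mathcal P$.

*Remark 1.* (i) The mean of (9) approaches a weighted projection of $\chi(\gamma_a-\hat\gamma_a)$. Its accuracy is governed by $s_a$ even when $\nu_a$ is much rougher than $\gamma_a$. (ii) The levels $J_a$ decrease with $a$, so each approximated function is very smooth on the scale used for the earlier ones. This is how noninteracting pairs drop out of the bias (Lemma A-2). (iii) The number of folds can be very large. The construction establishes what is attainable, and we make no claim about its behavior in moderate samples.

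### 3.3 Rates On and Beyond the Boundary

*Theorem 3.* Suppose Assumptions 1 and 2 hold, every interacting pair satisfies (5), and at least one violates (6). Let
$$\rho=\min_{r_{ab}\ge0}\frac{2(s_a+s_b-r_{ab})}{2(s_a+s_b)+d}\le\frac12 .$$

(a) For some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{P\in\mathcal P}P\big(|\tilde\theta_n-\theta|\ge cn^{-\rho}\big)\ge\tfrac14 .$$

(b) Suppose also that $s_a+s_b>d/2$ for every interacting pair, and that
$$\tau_{ab}+\frac{s_{b'}-r_{ab'}}{d+2r_{ab'}}\ge\rho\qquad\text{whenever }r_{ab}\ge1\text{ and }r_{ab'}\ge1, \tag{11}$$
where the indices may coincide. Under (8), with $\varepsilon$ small enough and $N=n^{2-2\rho}$, we have $\hat\theta_n-\theta=O_p(n^{-\rho})$ uniformly over $\mathcal P$.

Condition (11) holds strictly when $\rho=1/2$, and hence for all nearby $s$. In particular, suppose (5) holds and (6) fails only through equalities for pairs of positive order. Then $\sqrt n$-consistent estimators exist, but efficient ones do not. We do not claim that $n^{-\rho}$ is attainable without the conditions of part (b).

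### 3.4 Tuning Parameters and Standard Errors

Let $\hat\Sigma_n$ be the sample variance of $\sum_a\alpha_a(\hat\gamma)(x)\{y_a-\hat\gamma_a(x)y_{\pi(a)}\}$, computed with any one of the pilots.

*Theorem 4.* Suppose Assumption 1(a)–(b) holds.

(a) There is an estimator, not depending on $(s,R,\mathcal K)$, that satisfies (4) uniformly over each model $\mathcal P(s,R,\mathcal K)$ whose interacting pairs satisfy (5) and (6).

(b) Under the conditions of Theorem 2, $\hat\Sigma_n\to_p\Sigma$ for each $P\in\mathcal P$. Moreover, $\sqrt n(\hat\theta_n-\theta)/\hat\Sigma_n^{1/2}\to_d\mathcal N(0,1)$ uniformly over the members of $\mathcal P$ with $\Sigma\ge1/R$ and $\mathbb E[\|y\|^3|x]\le R$ on $\mathcal X$.

## 4. THE EXAMPLES REVISITED

Applying Theorem 1 only requires computing (2). For the Slutsky term, for instance,
$$\alpha_1=-\frac{\partial_1(wf)+g\,\partial_2(wf)}{f}.$$
The derivatives of $g$ cancel, so the pair $(g,g)$ has order zero. Table 1 collects the results, with (A) denoting the condition
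$$\min(s_f,s_g)>1\quad\text{and}\quad s_f+s_g>d/2+2 .$$

**Table 1. Necessary and sufficient conditions for efficiency, under Assumptions 1 and 2 and $s_a>k_a$**

| Estimand | Interacting pairs and orders | Condition |
|---|---|---|
| $\mathbb E[w\,\partial_1g]$ | $(f,g)$: 1 | (A) |
| $\mathbb E[wf\,\partial_1g]$ | $(f,g)$: 1; $(f,f)$: 0 | (A), $s_f>d/4$ |
| $\mathbb E[w(\partial_1g+g\,\partial_2g)]$ | $(f,g)$: 1; $(g,g)$: 0 | (A), $s_g>d/4$ |
| $\mathbb E[w(\partial_1g)^2]$ | $(f,g)$: 1; $(g,g)$: 2 | (A), $s_g>d/4+2$ |
| $\mathbb E[w\,\partial_1g/\partial_1q]$ | $(f,g),(f,q)$: 1; $(g,q),(q,q)$: 2 | (A), $s_g>2$, $s_q>d/4+2$, $s_f+s_q>d/2+2$, $s_g+s_q>d/2+4$ |
| $\mathbb E[w\,\partial_1g]$, missing outcomes | $(f,g)$: 1; $(q,g)$: 0 | (A), $s_q+s_g>d/2$ |
| $\mathbb E[wg]$, missing outcomes | $(q,g)$: 0 | $s_q+s_g>d/2$ |
| $\int w(\partial_1f)^2/f$ | $(f,f)$: 2 | $s_f>d/4+2$ |

The last two rows agree with the known thresholds reviewed in Section 1.1.

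The first row concerns the estimand of CCJ. It shows that $s_f\ge d/2+1$ suffices for every $s_g>1$, and that no smaller value does. The settings differ slightly, since CCJ allow $g$ and $w$ to be merely continuously differentiable and do not seek uniformity.

The second row reverses a familiar ranking. Density weighting makes the kernel estimator linear in its first step, and so avoids nonlinearity bias. Yet when smoothness is imposed on $f$ and $g$, the density-weighted estimand never needs less of it than the fixed-weight estimand. For $d>4$ its condition is strictly stronger.

## 5. CONCLUSION

For trimmed analytic integral functionals of densities, regressions, and their derivatives, the limit of bias correction over Hölder classes can be read from the influence function. It is set by pairs of unknown functions and by the differential order of their interaction. In this sense the quadratic term emphasized by CCJ decides what any estimator can achieve.

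The argument requires all unknown functions to be evaluated at the same point $x$. Partial means, first steps with different conditioning variables, and conditional quantiles are not covered. The minimax rate far from the boundary also remains to be determined in this generality.

## APPENDIX A: PROOFS

Constants $C,c>0$ do not depend on $n$ or $P$, and $n$ is taken large. Except in Section A.4, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathbb R^d)$. A maximum over an empty set of error terms is zero.

### A.1 Proof of Lemma 1

For smooth functions, integration by parts gives $T_a(\gamma)[v]=\int E_a(\gamma)v$. Mixed derivatives commute, so we may differentiate first in the direction $v_i$. This gives the identity in (7), with $F_i$ the derivative of $E_{a_i}$ in the remaining directions.

For $m=2$ it follows that the operators
$$H_{ab}=\sum_\lambda\frac{\partial E_a}{\partial(\partial^\lambda\gamma_b)}\,\partial^\lambda\qquad\text{and}\qquad H_{ba}$$
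are formal adjoints. This statement is local, and any admissible finite list of derivatives at a point is attained by a polynomial $\gamma$. Taking adjoints does not raise the order of a differential operator. Hence the highest order of $\gamma_b$ in $E_a$ equals that of $\gamma_a$ in $E_b$.

Since $\nu_a$ is positive and involves no derivatives, $E_a$ and $\alpha_a$ involve the same derivatives of positive order. This proves (a), and the chain rule gives the bound in (7). By (a), both sides of the identity are continuous in the norms $|\cdot|_{\bar k_a}$, so mollification removes the smoothness restriction. ∎

### A.2 Useful Lemmas

Here we assume Assumption 1(a)–(b), (5) for all interacting pairs, and (8). We condition on the pilot fold and work on the event of Lemma B-1. Put $u_a=\chi(\gamma_a-\hat\gamma_a)$, and let $\omega_a=\nu_a/\hat\nu_a$ on $\mathcal X_1$ and $\omega_a=1$ elsewhere. Then
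$$\|u_a\|_{s_a}\le C,\qquad |u_a|_{\bar k_a}+|\omega_a-1|_0\le Cn^{-\eta}. \tag{A.1}$$
Each step of (9) enlarges supports by $O(2^{-J_a})$, so all iterates are supported in $\mathcal X_1$. Write $\bar u_a=\mathbb E[U_a]$ and $\delta_a=\bar u_a-u_a$.

*Lemma A-1.* (a) We have $\|\bar u_a\|_{s_a}\le C$ and $|K_{J_a}(\omega_a\delta_a)|_0\le C/n$. For $k\le\bar k_a$ and $j\le J_a$,
$$|\delta_a|_k\le C2^{-J_a(s_a-k)},\qquad|\bar u_a|_k\le Cn^{-\eta},\qquad|Q_j\bar u_a|_k\le C\min\{n^{-\eta},2^{-j(s_a-k)}\}.$$

(b) For all $v\in L^2$, $\mathbb E\langle v,U_a-\bar u_a\rangle^2\le C\|v\|_{L^2}^2/n$.

(c) $\sum_aT_a(\hat\gamma)[U_a-\bar u_a]=\mathbb P_{I_M}\psi+o_p(n^{-1/2})$, uniformly over $\mathcal P$.

*Proof.* Drop the index $a$ where possible, and write $K=K_J$ and $u^{(t)}=\mathbb E[U^{(t)}]$. The iterates lie in the range of $K$ and each fold is fresh, so
$$u^{(t)}=u^{(t-1)}+K[\omega(u-u^{(t-1)})]=K[\omega u+(1-\omega)u^{(t-1)}].$$
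Use this recursion to define $u^{(M+1)}$ as well. By (A.1) and (B.1), $|u^{(t)}-u^{(t-1)}|_0\le Cn^{-t\eta}$. Therefore $K(\omega\delta)=u^{(M)}-u^{(M+1)}=O(1/n)$.

Next, $u^{(t)}-Ku=K[(1-\omega)(u^{(t-1)}-u)]$, so
$$|u^{(t)}-Ku|_0\le Cn^{-\eta}\big(|u^{(t-1)}-Ku|_0+2^{-Js}\big).$$
As $n^{-M\eta}\le2^{-Js}$, iteration gives $|\bar u-Ku|_0\le C2^{-Js}$. The rest of (a) follows by applying (B.1) to $\bar u-Ku$ and (B.2) to $u$, using $Q_jK=Q_j$ and $J\ge J_*$.

For (b), Equation (9) gives
$$\langle v,U^{(t)}-u^{(t)}\rangle=(\mathbb P_{I_t}-P)G_t+\big\langle(1-\omega)Kv,\,U^{(t-1)}-u^{(t-1)}\big\rangle, \tag{A.2}$$
where
$$G_t(z)=\frac{Kv(x)}{\hat\nu_a(x)}\Big\{\chi(x)y_a-(\chi\hat\gamma_a+U^{(t-1)})(x)\,y_{\pi(a)}\Big\}.$$
Suppose the bound in (b) holds at step $t-1$, as it does at step zero. Applying it to the kernel $K(x,\cdot)$ gives
$$\sup_x\mathbb E[U^{(t-1)}(x)^2]\le C(n^{-2\eta}+2^{Jd}/n)=o(1). \tag{A.3}$$
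Hence $\mathbb E[G_t^2]\le C\|v\|_{L^2}^2$, and (A.2) gives the bound at step $t$.

For (c), take $t=M$ and $v=E_a(\hat\gamma)$ in (A.2). The last term is $O_p(n^{-1/2-\eta})$. By Lemma 1(a) and (5), the functions $E_a(\gamma)$ are uniformly Hölder continuous over $\mathcal P$, and $|E_a(\hat\gamma)-E_a(\gamma)|_0\le Cn^{-\eta}$. Thus $|Kv-E_a(\gamma)|_0\to0$. Together with (A.3), this shows that $G_M$ converges in mean square to $\alpha_a(\gamma)\{y_a-\gamma_ay_{\pi(a)}\}$, uniformly over $\mathcal P$. Since $G_M$ is constructed independently of $I_M$, summing over $a$ proves (c). ∎

The next lemma bounds the smoothing bias. Only interacting pairs appear in it.

*Lemma A-2.* $|T(\hat\gamma+\bar u)-T(\gamma)|\le C(B_1+1/n)$, where
$$B_1=\max_{r_{ab}\ge0}n^{-\{1-(p+1)\varepsilon\}(s_a+s_b-r_{ab})/d}.$$

*Proof.* Put $\bar\gamma=\hat\gamma+\bar u$, which equals $\gamma+\delta$ near $\mathcal W$. Replace the components of $\gamma$ one at a time, starting with the last. With
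$$\gamma^{a,\vartheta}=(\gamma_0,\dots,\gamma_{a-1},\ \gamma_a+\vartheta\delta_a,\ \bar\gamma_{a+1},\dots,\bar\gamma_p),$$
Lemma 1(b) gives
$$T(\bar\gamma)-T(\gamma)=\sum_a\int_0^1\langle E_a(\gamma^{a,\vartheta}),\delta_a\rangle\,d\vartheta .$$
The ancestors of $a$ have not yet been replaced, so $E_a(\gamma^{a,\vartheta})=\omega_aF$ with $F=\hat\nu_a\alpha_a(\gamma^{a,\vartheta})$. By Lemma A-1(a),
$$|\langle F,\omega_a\delta_a\rangle|\le|\langle F-K_{J_a}F,\omega_a\delta_a\rangle|+|\langle F,K_{J_a}(\omega_a\delta_a)\rangle|\le C2^{-J_as_a}|F-K_{J_a}F|_0+C/n .$$

By the definition of $r_{ab}$ and Lemma 1(a), $F(x)=G(x,V(x),W(x))$ for a fixed smooth $G$ that vanishes for $x\notin\mathcal W$. The two vector arguments are as follows.

- $V$ lists the derivatives of $\gamma_b^{a,\vartheta}$ up to order $r_{ab}$, for those $b$ with $r_{ab}\ge0$. It satisfies $\|V\|_\beta\le C$, where $\beta=\min\{s_b-r_{ab}:r_{ab}\ge0\}$.
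- $W$ lists $\hat\gamma$ and the undifferentiated $\bar\gamma_b$ with $b>a$. By (B.1) and Lemma B-1, $|W|_k\le C2^{kJ_{a+1}}$ for $k\le L$.

Consider a ball of radius $C2^{-J_a}$ that meets $\mathcal W$. Replacing $V$ by its Taylor polynomial at the center changes $F$ by $O(2^{-J_a\beta})$, or not at all if $V$ is empty. The resulting function has $L$th derivatives of order $O(2^{LJ_{a+1}})$. It is therefore within $C2^{-L(J_a-J_{a+1})}\le C/n$ of a polynomial of degree below $L$. By (B.3), $|F-K_{J_a}F|_0\le C(2^{-J_a\beta}+1/n)$, and the lemma follows. ∎

*Lemma A-3.* For $2\le m\le M$:

(a) $\mathbb V[S_m]^{1/2}\le C\big(\sqrt N/n+n^{-1/2-\eta}\log n\big)$.

(b) $\big|\mathbb E[S_m]-\sum_{a_1,\dots,a_m}T_{a_1\cdots a_m}(\hat\gamma)[\bar u_{a_1},\dots,\bar u_{a_m}]\big|\le CB_2$, where
$$B_2=\max_{r_{ab}\ge1}N^{-\tau_{ab}}+\mathbf 1\{N>n\}\max_{r_{ab},r_{ab'}\ge1}n^{-\tau_{ab}-(s_{b'}-r_{ab'})/(d+2r_{ab'})}.$$

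*Proof.* Fix $a_1,\dots,a_m$ and abbreviate $r(i,l)=r^+_{a_ia_l}$.

(a) Write $U_{a_l,l}=\bar u_{a_l}+Z_l$, where the $Z_l$ are independent and centered. Applying Lemma A-1(b) to derivatives of the kernel of $Q_j$ gives
$$\mathbb E|\partial^\lambda Q_jZ_l(x)|^2\le C2^{j(d+2|\lambda|)}/n . \tag{A.4}$$
By multilinearity, the centered sum splits into terms indexed by the nonempty set $\mathcal S$ of arguments in which $Z_l$ appears. Fix $\mathcal S$. Assign each retained block to the first $i\in\mathcal S$ that maximizes $j_i$ over $\mathcal S$.

Now fix $i$ and $(j_l)_{l\ne i}$, and sum over the values of $j_i$ that give a retained block assigned to $i$. The corresponding $Q_{j_i}$ add up to an orthogonal projection $\Pi$. By (7), the sum equals $\langle\Pi F_i,Z_i\rangle$ with $F_i$ independent of $Z_i$. By Lemma A-1(b), (7), and (A.4), its root mean square is at most
$$\frac C{\sqrt n}\prod_{l\in\mathcal S\setminus\{i\}}\Big(\frac{2^{j_l(d+2r(i,l))}}{n}\Big)^{1/2}\prod_{l\notin\mathcal S}|Q_{j_l}\bar u_{a_l}|_{r(i,l)} .$$

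It remains to sum over those $(j_l)_{l\ne i}$ for which $\Pi\neq0$. Each factor with $l\notin\mathcal S$ sums to at most $Cn^{-\eta}\log n$, by Lemma A-1(a). For $l\in\mathcal S\setminus\{i\}$ we have $j_l\le j_i$, so the retention rule applies. If $|\mathcal S|\ge2$, geometric summation bounds the sum of the first product by $C(N/n)^{1/2}$. If $|\mathcal S|=1$, the second product has at least one factor because $m\ge2$. This proves (a).

(b) By independence, the mean of a block is obtained by replacing each $U_{a_l,l}$ with $\bar u_{a_l}$. Since $\sum_{j\le J_a}Q_j\bar u_a=\bar u_a$, only the omitted blocks contribute to the difference. For any choice of $i$, (7) and Lemma A-1(a) bound the absolute mean of a block by
$$C\,2^{-j_is_{a_i}}\prod_{l\ne i}2^{-j_l(s_{a_l}-r(i,l))}. \tag{A.5}$$
Every factor is summable, by (5). Also $2^{j_ld}\le n^{1-\varepsilon}$, so a number in the retention rule can exceed $\min(N,n)$ only if $r(i,l)\ge1$.

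A block is omitted for one of two reasons. The first is that $j_l\le j_i$ and $2^{j_l(d+2r(i,l))}>N$ for some $l\ne i$. Sum (A.5) over $j_i\ge j_l$, then over such $j_l$, and then freely over the other indices. The result is at most $CN^{-\tau_{a_ia_l}}$.

The second reason, which adds blocks only if $N>n$, is that two indices $l$ and $l'$ both give numbers above $n$ for the same $i$. The same summation gives $Cn^{-\tau_{a_ia_l}}$ from $(j_i,j_l)$, and $Cn^{-(s_{a_{l'}}-r(i,l'))/(d+2r(i,l'))}$ from $j_{l'}$. ∎

### A.3 Proof of Theorems 2, 3(b), and 4

By Lemma 1(a) and (5), the $\alpha_a(\gamma)$ are defined and uniformly bounded on $\mathcal P$. Hence so is $\Sigma$.

By Lemma A-1(a), the Taylor expansion of $T(\hat\gamma+\bar u)$ around $\hat\gamma$ to order $M$ has remainder $O(n^{-M\eta})=O(1/n)$. All blocks with $m=1$ are retained. Lemmas A-1 to A-3 therefore show that (10) equals
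$$\theta+\mathbb P_I\psi+o_p(n^{-1/2})+O_p\big(\sqrt N/n+B_1+B_2\big)$$
uniformly over $\mathcal P$, where $I$ is the last fold used by the first copy. Averaging over the cyclic relabelings turns $\mathbb P_I\psi$ into $\mathbb P_n\psi+O_p(1/n)$.

Under the conditions of Theorem 2, each of $\sqrt N/n$, $B_1$, and $B_2$ is $o(n^{-1/2})$. This proves Theorem 2 and the sufficiency part of Theorem 1.

For Theorem 3(b), $\sqrt N/n=n^{-\rho}$. Since $s_a+s_b>d/2$, we have $(s_a+s_b-r_{ab})/d>\rho$, so $B_1\le n^{-\rho}$ for small $\varepsilon$. The definition of $\rho$ gives $(2-2\rho)\tau_{ab}\ge\rho$. With (11), this yields $B_2\le2n^{-\rho}$.

For Theorem 4(a), conditions (5) and (6) are open in $s$. Every model satisfying them is thus contained in one of countably many such models $\mathcal P_1,\mathcal P_2,\dots$, with rational $s$, integer $R$, and $\mathcal K$ from an exhausting sequence. One choice of $(\varepsilon,L,M)$ serves $\mathcal P_1,\dots,\mathcal P_t$ simultaneously. Call the resulting estimator $\hat\theta_n^{t}$. Choose a strictly increasing sequence $n_t$ such that, for $n\ge n_t$ and $P\in\mathcal P_1\cup\dots\cup\mathcal P_t$,
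$$P\big(\sqrt n\,|\hat\theta^t_n-\theta-\mathbb P_n\psi|>1/t\big)\le1/t .$$
Use $\hat\theta_n^t$ when $n_t\le n<n_{t+1}$.

For Theorem 4(b), work on the event of Lemma B-1. Up to an additive constant, the function defining $\hat\Sigma_n$ differs from $\psi$ by at most $Cn^{-\eta}(1+\|y\|)\mathbf 1_{\mathcal W}(x)$. So $\hat\Sigma_n$ differs from the sample variance of $\psi$ by $o_p(1)$. The claims follow from the law of large numbers and the central limit theorem, both of which are uniform under the additional bounds. ∎

### A.4 Proof of Theorem 3(a) and of the Impossibility Statements in Theorem 1

Call a smooth $\gamma$ *interior* if it has the properties of $\gamma^*$ in Assumption 2. For such $\gamma$, define $P_\gamma\in\mathcal P$ as follows. On $\mathcal X$, give the event $\{y=y^j\}$ the subdensity $p_j(x)$ determined by
$$\sum_jp_j(x)\,(1,y^{j\prime})=(\mu_0(x),\dots,\mu_p(x)),\qquad\mu_a=\gamma_a\nu_a(\gamma).$$
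Put the remaining mass on one point with $x\notin\mathcal X$. The $p_j$ are linear in $\mu$. In a supremum-norm neighborhood of an interior function, they and the remaining mass are bounded away from zero.

Suppose $\partial\alpha_a/\partial(\partial^\lambda\gamma_b)$ is not identically zero. For some $x_0\in\mathcal W$ it is then a nonzero analytic function of the remaining variables, whose domain is connected. It cannot vanish on an open set. Adding a small polynomial to $\gamma^*$ therefore gives an interior $\gamma^\circ$ at which this derivative is nonzero at $x_0$. Quantities evaluated at $\gamma^\circ$ carry the superscript $\circ$.

*Step 1. Failure of (5).* Suppose $s_b\le r=r_{ab}$, with $a$ and $b$ in either order. Then $r>k_b$, and in particular $r\ge1$. By Lemma 1(a), we may choose $\lambda$ with $|\lambda|=r$ and $\gamma^\circ$ as above. Let $\Phi$ be smooth, of period one in each coordinate, and equal to $x^\lambda/\lambda!$ on $[0,1/2]^d$. Let $\gamma^h$ be $\gamma^\circ$ with $Ah^r\Phi(x/h)$ added to component $b$.

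As $h\to0$, the derivatives of the perturbation of order below $r$ vanish uniformly. On a periodic set of volume fraction $2^{-d}$, its $\lambda$th derivative is $A$ and its other derivatives of order $r$ are zero. Let $\alpha^A$ be $\alpha_a$ evaluated at $\gamma^\circ$ with the variable $\partial^\lambda\gamma_b$ shifted by $A$. Then
$$\liminf_{h\to0}\|\alpha_a(\gamma^h)-\alpha_a^\circ\|_{L^2}^2\ge2^{-d}\|\alpha^A-\alpha^0\|^2_{L^2}. \tag{A.6}$$
Because $r>k_b$, the map $A\mapsto\alpha^A$ is a nonconstant polynomial with coefficients in $L^2$. The right side of (A.6) is thus positive for small $A\ne0$ and diverges as $A\to\infty$.

Suppose first that $s_b<r$. For every $A$, $\gamma^h$ is interior when $h$ is small. So there are interior $\gamma$, uniformly close to $\gamma^\circ$, with $D=\|\alpha_a(\gamma)\|_{L^2}$ arbitrarily large. Add $\kappa n^{-1/2}\alpha_a(\gamma)/D$ to $\gamma_a$. For large $n$ the result is interior, and its chi-square divergence from $P_\gamma$ is at most $C\kappa^2/n$, with $C$ free of $D$. The estimand changes by at least $c\kappa Dn^{-1/2}$. Fixing $\kappa$ small and letting $D$ be arbitrary, the two-point testing bound excludes $\sqrt n$-consistency.

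Suppose next that $s_b=r$ and that no pair strictly reverses (5). Fix $A\ne0$ small enough that $\gamma^h$ is interior for small $h$, and put $h=n^{-2}$. The $n$-fold products of $P_{\gamma^h}$ and $P^\circ$ are at total variation distance $o(1)$, and $T(\gamma^h)-T(\gamma^\circ)=O(h)$. Write $\psi^h$ for the influence function at $\gamma^h$. An efficient estimator would give
$$\sqrt n\,\mathbb P_n(\psi^h-\psi^\circ)\to0\quad\text{in }P^\circ\text{-probability}. \tag{A.7}$$

The functions $\psi^h$ are uniformly bounded on the support of $P^\circ$. Up to a constant and a uniform $o(1)$ term, $\psi^h-\psi^\circ$ equals
$$X=\sum_{a'}\{\alpha_{a'}(\gamma^h)-\alpha^\circ_{a'}\}\{y_{a'}-\gamma_{a'}^\circ y_{\pi(a')}\}.$$
The residuals are a unit triangular transformation of $(1,y')'$, and the $y^j$ are affinely independent. Hence $\mathbb E^\circ[X^2]\ge c\|\alpha_a(\gamma^h)-\alpha_a^\circ\|_{L^2}^2$. Since $X=0$ off $\mathcal X$, the Cauchy–Schwarz inequality gives $\mathbb V^\circ[X]\ge P^\circ(x\notin\mathcal X)\,\mathbb E^\circ[X^2]$. By (A.6) this variance stays away from zero, so the central limit theorem contradicts (A.7).

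*Step 2. Two mixtures.* Suppose all interacting pairs satisfy (5), and some $b\le a$ has $r=r_{ab}\ge0$ and $\sigma=s_a+s_b\le2r+d/2$. Put $h=n^{-2/(2\sigma+d)}$ and $\underline s=\min(s_a,s_b)$. As $2\sigma-d\le4r<4\underline s$,
$$nh^{d+2\underline s}\to0. \tag{A.8}$$

Choose $\gamma^\circ$ and $x_0$ so that the constant-coefficient operator
$$\mathcal L_x=\sum_{|\lambda|=r}\frac{\partial\alpha_a}{\partial(\partial^\lambda\gamma_b)}(x,\gamma^\circ)\,\partial^\lambda$$
is nonzero for $x=x_0$. Take a smooth $G\not\equiv0$ with compact support in $(0,1)^d$ and integral zero, and put $\tilde G=\mathcal L_{x_0}G$. Then $\tilde G$ has integral zero, and its Fourier transform shows that $\tilde G\not\equiv0$. By continuity, $\int\tilde G\,\mathcal L_xG\ge c$ for $x$ in a small cube around $x_0$.

Place in that cube a number of order $h^{-d}$ of disjoint cells $x_i+(0,h)^d$, and set
$$\Delta_i=\kappa h^{s_b}G\Big(\frac{x-x_i}h\Big),\qquad\tilde\Delta_i=\kappa h^{s_a}\tilde G\Big(\frac{x-x_i}h\Big).$$
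For $\xi_i,\zeta_i\in[-1,1]$, first add $\sum_i\xi_i\Delta_i$ to $\gamma_b^\circ$. Then add $\sum_i\zeta_i\tilde\Delta_i\nu_a^\circ/\nu_a$ to component $a$, with $\nu_a$ computed after the first change. On each cell, $\nu_a^\circ/\nu_a$ has bounded derivatives in $(x-x_i)/h$. The perturbations therefore have Hölder norms $O(\kappa)$, and the resulting $\gamma$ is interior for small $\kappa$. By (5), each component $\gamma_{a'}$ converges to $\gamma_{a'}^\circ$ in $|\cdot|_{\bar k_{a'}}$.

The factor $\nu_a^\circ/\nu_a$ makes $\mu$ affine in $(\xi_i,\zeta_i)$. Indeed, $\mu_a=\gamma_a\nu_a$ is affine by construction. The same holds for the descendants of $a$, none of which is $b$. Every other $\mu_{a'}$ contains at most one perturbed factor. On cell $i$ we may thus write
$$dP_\gamma/dP^\circ=1+\xi_iu_i+\zeta_iv_i,\qquad|u_i|\le C\kappa h^{s_b},\quad|v_i|\le C\kappa h^{s_a}.$$
The mass of each cell is unchanged, so $u_i$ and $v_i$ have $P^\circ$-integral zero.

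Let $\Pi_\pm$ be the priors under which the $\xi_i$ are independent uniform signs and $\zeta_i=\pm\xi_i$.

*Step 3. Separation.* By locality, $T(\gamma)=T(\gamma^\circ)+\sum_it_i(\xi_i,\zeta_i)$, and Lemma 1(b) gives
$$\partial_\zeta t_i=\int\alpha_a(\gamma)\,\nu_a^\circ\tilde\Delta_i .$$
Differentiate $\alpha_a(\gamma)$ with respect to $\xi_i$. The direct effect of $\Delta_i$ is $\kappa h^{s_b-r}\{(\mathcal L_{x_i}G)((x-x_i)/h)+o(1)\}$. The effect through $\nu_a^\circ/\nu_a$ is zero if $r_{aa}=-\infty$, and is otherwise $O(h^{s_a+s_b-r_{aa}})=o(h^{s_b})$. Hence, uniformly,
$$\partial_\xi\partial_\zeta t_i\ge c\kappa^2h^{d+\sigma-r}.$$
Integrating over $[-1,1]^2$ and summing over cells shows that the means of $\theta$ under $\Pi_+$ and $\Pi_-$ differ by at least
$$D_n=c\kappa^2h^{\sigma-r}\ge c\kappa^2n^{-1/2}.$$
The Euler–Lagrange expressions are bounded, so $|t_i|\le Ch^{d+\underline s}$. By (A.8), the variance of $\theta$ under either prior is $O(h^{d+2\underline s})=o(1/n)$.

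*Step 4. Indistinguishability.* Replace the sample size by a Poisson variable with mean $2n$. It is at least $n$ with probability tending to one, so a total variation bound for this experiment carries over up to $o(1)$. The cells are now independent.

Fix a cell, drop its index, and let $\langle\cdot,\cdot\rangle$ be the $L^2(P^\circ)$ inner product on it. Let $n_c$ be the number of observations in the cell, and let $\ell(e)$ be the product of $1+e(z)$ over them. The two mixture likelihood ratios are
$$m_\pm=\tfrac12\{\ell(u\pm v)+\ell(-u\mp v)\}.$$
The arithmetic–geometric mean inequality gives $m_+\ge t^{-n_c}$, where $t=(1-\sup|u+v|^2)^{-1/2}=1+O(h^{2\underline s})$. For $e,e'$ of integral zero, the Poisson product formula gives
$$\mathbb E^\circ[t^{n_c}\ell(e)\ell(e')]=\exp\{2n(t-1)P^\circ(\text{cell})\}\exp\{2nt\langle e,e'\rangle\}.$$
The first factor is bounded, by (A.8). Put $(A_1,A_2,A_3)=2nt\,(\langle u,u\rangle,\langle v,v\rangle,\langle u,v\rangle)$. Then $A_1,A_2\to0$ and $A_3^2\le A_1A_2$, so
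$$\mathbb E^\circ\Big[\frac{(m_+-m_-)^2}{m_+}\Big]\le C\{\cosh(A_1+A_2)\cosh(2A_3)-\cosh(A_1-A_2)\}\le CA_1A_2\le C\kappa^4n^2h^{2d+2\sigma}.$$

There are $O(h^{-d})$ cells and $n^2h^{d+2\sigma}=1$. The chi-square divergence between the mixtures is therefore at most $\exp(C\kappa^4)-1$, and their total variation distance is at most $1/4$ for small $\kappa$.

Thresholding an estimator midway between the two prior means gives a test of $\Pi_+$ against $\Pi_-$. By Step 3, every estimator thus errs by at least $D_n/4$, with probability at least $3/8-o(1)$, under one of the priors. Choosing the pair that attains $\rho$ proves Theorem 3(a).

*Step 5. Conclusion.* If $\sigma<2r+d/2$, then $\sqrt nD_n\to\infty$, which excludes $\sqrt n$-consistency. The same conclusion holds if (5) is satisfied only with weak inequalities. In that case run Steps 2–4 with all indices increased by a small amount, which keeps the constructed distributions in $\mathcal P$. Together with Step 1, this proves Theorem 1(b).

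Finally, let (5) hold and $\sigma=2r+d/2$, and suppose $\tilde\theta_n$ is efficient. For $P$ in the supports of the priors, $\psi\to\psi^\circ$ uniformly. Hence (4) implies
$$\tilde\theta_n-\mathbb P_n\psi^\circ=\theta-P\psi^\circ+o_p(n^{-1/2}).$$
Under either prior, $P\psi^\circ=\sum_i\xi_i\int(u_i\pm v_i)\psi^\circ dP^\circ$ has mean zero and variance $O(h^{d+2\underline s})=o(1/n)$. So the statistic $\tilde\theta_n-\mathbb P_n\psi^\circ$ estimates $\theta$ with error $o_p(n^{-1/2})$ under both priors. This contradicts Step 4 and completes the proof of Theorem 1(a). ∎

## APPENDIX B: PROJECTIONS AND THE PILOT ESTIMATOR

For every $L$ there is a tensor-product orthonormal multiresolution analysis with a compactly supported, $L$ times continuously differentiable scaling function whose projections reproduce polynomials of degree below $L$ (Daubechies 1992; Meyer 1992). The projection $K_j$ has a symmetric kernel $2^{jd}K_0(2^jx,2^jx')$ that vanishes for $\|x-x'\|>C2^{-j}$. It acts on measures through this kernel. The $Q_j$ are mutually orthogonal projections.

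Let $0<s<L$. Differentiating the kernel gives, for $k\le L$,
$$|K_jv|_k\le C2^{jk}|v|_0,\qquad\|K_jv\|_s\le C2^{js}|v|_0. \tag{B.1}$$
Subtracting Taylor polynomials gives, for $k<s$,
$$|K_jv|_k\le C|v|_k,\qquad\|K_jv\|_s\le C\|v\|_s,\qquad|v-K_jv|_k\le C2^{-j(s-k)}\|v\|_s. \tag{B.2}$$
Polynomial reproduction also gives
$$|v(x)-K_jv(x)|\le C\inf_{\deg e<L}\ \sup_{\|x'-x\|\le C2^{-j}}|v(x')-e(x')|. \tag{B.3}$$
These standard bounds are local. A norm on the left over a cube requires the norm on the right only over its $C2^{-j}$-neighborhood.

*Lemma B-1.* Suppose Assumption 1(a) and (8) hold, with $s_a>\bar k_a$ for all $a$. With probability $1-O(n^{-1/2})$, uniformly over $\mathcal P$, the pilot is defined and satisfies, on $\mathcal X_1$,
$$\|\hat\gamma_a\|_{s_a}\le C,\qquad|\hat\gamma_a-\gamma_a|_{\bar k_a}\le Cn^{-\eta},\qquad|\hat\gamma_a|_k\le C2^{kJ_*}\quad(k\le L).$$
In particular, for large $n$, $\hat\gamma^{[k]}$ stays in a fixed compact subset of $\mathcal U$, and $\hat\nu_a\ge c$.

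*Proof.* Rescale each dyadic cube to the unit cube, and divide its normal equations by its volume. Since $c\le\nu_a\le C$, the population Gram matrices have eigenvalues bounded away from zero and infinity. The population solution is the $L^2(\nu_a)$ projection of $\gamma_a$ onto polynomials. This projection is bounded in supremum norm and reproduces Taylor polynomials, so it is within $C2^{-J_*s_a}$ of $\gamma_a$.

There are $O(2^{J_*d})$ normalized sample moments, each with variance $O(2^{J_*d}/n)$. By Chebyshev's inequality, all are within $2^{-J_*L}$ of their means, except with probability $O(2^{2J_*(d+L)}/n)=O(n^{-1/2})$. On that event, $|\tilde\gamma_a-\gamma_a|_0\le C2^{-J_*s_a}$ on a fixed neighborhood of $\mathcal X_1$. Now write $\hat\gamma_a=K_{J_*}\gamma_a+K_{J_*}(\tilde\gamma_a-\gamma_a)$ and apply (B.1) and (B.2). ∎
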